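# Tight Rates for Markov Chain SGD with and without Iterate Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

When SGD reads its samples from a Markov chain, the classical guarantee for convex Lipschitz losses is $\sqrt{m/T}$, where $m$ is the mixing time and $T$ the number of steps. The matching lower bound only certifies the relaxation time $t_{\rm rel}$, which can be arbitrarily smaller. We determine the worst-case error of constant-stepsize SGD in terms of both parameters, up to absolute constants.

For $T\ge m^2/t_{\rm rel}$, the averaged iterate has error $\Theta(\sqrt{t_{\rm rel}/T}+(m/T)^{3/4})$, and no suffix or exponential averaging does better. The individual iterates can have error $\Theta(\sqrt{m/T})$ even on an expander. With cosine decay, the last iterate attains $O(\sqrt{t_{\rm rel}/T}+m/T)$, which no constant stepsize can match. The upper bounds come from viewing the conditional means of the iterate as a decentralized method whose nodes are the states of the chain.

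## 1 Introduction

Many stochastic gradient methods receive dependent samples. A token may walk over a network of data holders (Johansson et al., 2010), or the samples may come from an MCMC routine or a dynamical system. Two time scales describe the dependence. The *relaxation time* $t_{\rm rel}$ is the time for correlations to decay. The *mixing time* $m$ is the time to forget the starting state. On an expander with $2^b$ states, the first is constant and the second is of order at least $b$.

Duchi et al. (2012) proved that SGD has error $O(\sqrt{m/T})$ on convex Lipschitz losses, and that this is optimal if only $m$ is given. Their hard case repeats each sample $m$ times, so its two time scales coincide. This leaves open which of them governs SGD.

We settle this question for constant stepsizes, using the analysis of decentralized SGD by Koloskova et al. (2020). They follow a virtual average of the local models and bound the distance to consensus under a mean-square contraction over windows of steps. Markov chain SGD has only one model. However, its conditional means given the current state obey a gossip recursion, and their argument applies to these means.

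### 1.1 Contributions

- We give the exact worst-case rate of averaged constant-stepsize SGD for all values of $t_{\rm rel}$, $m$ and $T$. The mixing time leaves the leading term, and the optimal rate $\sqrt{t_{\rm rel}/T}$ starts precisely at $T\asymp m^3/t_{\rm rel}^2$.
- We show that the classical bound is tight for the individual iterates, even when $t_{\rm rel}=O(1)$. In our construction, SGD keeps its noise correlated with the current state for about $m^2$ steps, although the chain mixes in $m$ steps.
- We prove that cosine decay reaches the optimal rate already at $T\asymp m^2/t_{\rm rel}$. We also remove the mixing time from the leading term for strongly convex losses.
- All bounds are independent of the dimension and the number of states. They allow non-reversible and time-varying transition matrices.

## 2 Related Work

Incremental subgradient steps along a random walk were studied by Johansson et al. (2010) and Ram et al. (2009). The closest result to ours is that of Duchi et al. (2012). Later analyses cover adaptive stepsizes (Dorfman & Levy, 2022), weaker regularity (Even, 2023), acceleration (Beznosikov et al., 2023), and high-probability bounds under the Polyak–Łojasiewicz condition (Sarkar et al., 2026). In each, the mixing time multiplies the leading stochastic term. Even (2023) states his lower bound for SGD with the relaxation time and his upper bound with the mixing time. He also points to Koloskova et al. (2020) as the gossip counterpart of his method.

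Second-order quantities are known to govern the leading term when the problem has curvature. Examples are the asymptotic covariance of SGD (Hu et al., 2022), linear stochastic approximation (Mou et al., 2021), and empirical risk minimization with the square loss (Ziemann et al., 2024). Liu et al. (2026) bound the squared distance of random-walk SGD to the optimum through the spectral gap, for smooth losses. These results do not cover general convex Lipschitz losses. Conditioning on the state is classical for Markov jump linear systems and was used for TD learning by Hu & Syed (2019).

Our last-iterate proof adapts the moving comparator of Zamani & Glineur (2023) and Liu & Zhou (2024). Our lower bound combines three known devices:

- coordinates that the observed losses fail to penalize (Shalev-Shwartz et al., 2010; Amir et al., 2021);
- rotation by many small projections, known as the Zeno effect and used for continual learning by Evron et al. (2022);
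- averaging along rays of a tree, as in Yu's (2000) property A.

## 3 Setup

Let $\pi$ be a distribution on a finite set $\mathcal V$. We consider
$$f^\star:=\min_{x\in\mathcal X}\Big[f(x):=\sum_{v\in\mathcal V}\pi_vf_v(x)\Big],$$
and write $x^\star$ for a minimizer.

### 3.1 Assumptions on the objective

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with diameter at most $R$. Each $f_v$ is convex and $G$-Lipschitz on $\mathcal X$. A fixed rule selects subgradients $g_v(x)$ of norm at most $G$.

We call the losses $\mu$-strongly convex if $f_v(z)\ge f_v(x)+\langle g_v(x),z-x\rangle+\frac\mu2\|z-x\|^2$ for all $v,x,z$.

### 3.2 Notation

Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal X$. For a function $h$ on $\mathcal V$ we write $\pi h=\sum_v\pi_vh(v)$ and $\|h\|_\pi^2=\sum_v\pi_v\|h(v)\|^2$. The symbols $O,\Omega,\lesssim,\asymp$ hide absolute constants only.

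## 4 Markov Chain SGD

### 4.1 Algorithm

Fix $x_0\in\mathcal X$ and non-increasing stepsizes $\eta_t$. For $t=0,\dots,T-1$,
$$x_{t+1}=\Pi\big(x_t-\eta_t\,g_{v_t}(x_t)\big),\qquad v_{t+1}\sim W^{(t)}(v_t,\cdot).\tag{1}$$
Each transition matrix $W^{(t)}$ preserves $\pi$. Unless stated otherwise, $v_0\sim\pi$. We set $W_{s,t}=W^{(s)}\cdots W^{(t-1)}$.

### 4.2 Assumptions on the transition matrices

The first condition is the expected consensus rate of Koloskova et al. (2020, Assumption 4), stated for a chain.

**Assumption 2 (Consensus rate).** There are $p\in(0,1]$ and an integer $\tau\ge1$ such that, for all $k\ge0$ and all $h$ with $\pi h=0$,
$$\|W_{k\tau,(k+1)\tau}\,h\|_\pi^2\le(1-p)\|h\|_\pi^2 .$$
We define $t_{\rm rel}:=\tau/p$.

**Assumption 3 (Mixing time).** The integer $m$ satisfies $t_{\rm rel}\le m\le T$ and
$$\|W_{s,t}(v,\cdot)-\pi\|_{\rm TV}\le\delta:=t_{\rm rel}/T$$
for all $v$ and all $s\ge0$ with $s+m\le t<T$.

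The choice $m=T$ is always admissible, so chains that do not mix within the horizon are included.

## 5 Examples Covered in the Framework

**Fixed chains.** For a reversible chain whose nontrivial eigenvalues have modulus at most $\lambda$, take $\tau=1$ and $p=1-\lambda^2$. For a general chain, the best ratio $p/\tau$ is the pseudo-spectral gap of Paulin (2015).

**Random topologies.** Suppose a token moves according to independently sampled gossip matrices that satisfy the assumption of Koloskova et al. (2020). Its transition matrices are their expectations. By Jensen's inequality, Assumption 2 holds with the same $p$ and $\tau$.

**Local updates.** The token may take $\tau$ steps at each node before moving. This corresponds to $W^{(t)}=I$ except at every $\tau$-th step.

## 6 Convergence Result

Throughout, $B:=\min\{m,\sqrt{t_{\rm rel}T}\}$.

### 6.1 Upper Bounds

**Theorem 1.** Let Assumptions 1–3 hold. In each of the first three cases there is an $\eta$, depending only on $G,R,T,t_{\rm rel},m$, for which the stated bound holds.

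**Individual iterates.** With $\eta_t=\eta$,
$$\frac1T\sum_{t<T}\mathbb Ef(x_t)-f^\star=O\Big(GR\sqrt{B/T}\Big).$$

**Averaged iterate.** With $\eta_t=\eta$,
$$\mathbb Ef\Big(\frac1T\sum_{t<T}x_t\Big)-f^\star=O\bigg(GR\bigg[\sqrt{\frac{t_{\rm rel}}T}+\sqrt{\frac BT}\Big(\frac mT\Big)^{1/4}\bigg]\bigg).$$

**Cosine decay.** With $\eta_t=\eta\cos^2(\pi t/2T)$,
$$\mathbb Ef(x_T)-f^\star=O\bigg(GR\bigg[\sqrt{\frac{t_{\rm rel}}T}+\frac mT\bigg]\bigg).$$

**Strongly convex losses.** With $\eta_t=\frac2{\mu(t+m+1)}$ and weights $\alpha_t\propto t+m$ that sum to one,
$$\mathbb Ef\Big(\sum_{t<T}\alpha_tx_t\Big)-f^\star=O\bigg(\frac{G^2}\mu\bigg[\frac{t_{\rm rel}}T+\Big(\frac mT\Big)^{3/2}\bigg]\bigg).$$

For an arbitrary starting state, all four bounds hold with $B$ replaced by $m$.

### 6.2 Lower Bound

An *averaging scheme* is a fixed probability vector $(\alpha_0,\dots,\alpha_T)$ with $\sum_{t\ge T/3}\alpha_t\ge\frac12$. This includes uniform, suffix and exponentially increasing weights, as well as the last iterate.

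**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $3\le t_{\rm rel}\le m\le T$ and $G,R>0$. Fix any constant stepsize and any averaging scheme.

(a) Some instance satisfying Assumptions 1–3 with $v_0\sim\pi$ has
$$\mathbb Ef\Big(\sum_t\alpha_tx_t\Big)-f^\star\ge cGR\bigg[\sqrt{\frac{t_{\rm rel}}T}+\sqrt{\frac BT}\Big(\frac mT\Big)^{1/4}\bigg].$$

(b) If $m\ge Ct_{\rm rel}\log(eT/t_{\rm rel})$, some such instance has
$$\sum_t\alpha_t\,\mathbb Ef(x_t)-f^\star\ge cGR\sqrt{B/T}.$$

The losses are differentiable. For $t_{\rm rel}=3$, the chains are time-homogeneous and reversible.

**Table 1.** Worst-case error in units of $GR$. The earlier bound is from Duchi et al. (2012). The lower bound in the first row uses the condition of Theorem 2(b).

| Output | Earlier bound | This work, $T\le m^2/t_{\rm rel}$ | This work, $T\ge m^2/t_{\rm rel}$ |
|---|---|---|---|
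| Individual iterates | $O(\sqrt{m/T})$ | $\Theta((t_{\rm rel}/T)^{1/4})$ | $\Theta(\sqrt{m/T})$ |
| Averaged iterate | $O(\sqrt{m/T})$ | $\Theta((t_{\rm rel}m)^{1/4}/\sqrt T)$ | $\Theta(\sqrt{t_{\rm rel}/T}+(m/T)^{3/4})$ |
| Cosine decay | – | $O(m/T)$ | $\Theta(\sqrt{t_{\rm rel}/T})$ |

### 6.3 Discussion

**Relaxation terms.** No method can improve on $\sqrt{t_{\rm rel}/T}$ (Appendix E.1). In our analysis this term comes from the consensus distance, and it depends on $p$ and $\tau$ only through their ratio.

**Mixing terms.** The mixing time enters through the fluctuation of the iterate around its conditional mean, which has size $\eta GB$. Fluctuations more than $2m$ steps apart are orthogonal, so averaging shrinks them by a factor $\sqrt{m/T}$. The classical proof bounds the individual iterates and then applies Jensen's inequality. For $T\ge m^2/t_{\rm rel}$, its first step is tight and its second step loses this factor on the mixing term.

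## 7 Special Cases: Highlights

### 7.1 Token algorithms

On $n$ nodes with uniform $\pi$, Assumption 2 gives $m=O(t_{\rm rel}\log(nT))$. Duchi et al. (2012, Corollary 3) obtain the rate $\sqrt{t_{\rm rel}\log(nT)/T}$. From any starting node, cosine decay gives
$$\sqrt{t_{\rm rel}/T}+t_{\rm rel}\log(nT)/T .$$
Thus the size of the network disappears from the leading term.

### 7.2 Decay beats averaging

Let $k=m/t_{\rm rel}$ and $T=m^2/t_{\rm rel}$. The classical bound is $k^{-1/2}$. The best constant stepsize with the best averaging scheme has worst-case error $\Theta(k^{-3/4})$. Cosine decay has error $O(k^{-1})$.

## 8 Extensions

Our lower bounds concern constant stepsizes. We do not know whether the mixing terms for cosine decay and for strongly convex losses are tight. For large $t_{\rm rel}$, our hard chain moves once every $\tau$ steps, and we have not proved a time-homogeneous version. Smooth losses and mirror descent are natural next cases.

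# Appendix

Appendix A outlines the proof of Theorem 1, and Appendices B–D give the details. Appendix E proves Theorem 2.

## A Proof of Theorem 1

### A.1 Markov Chain SGD in Matrix Notation

Suppose for illustration that $\pi$ is uniform. Let $X^{(t)}$ and $\Delta^{(t)}$ have columns $\mathbb E[x_t\mid v_t=v]$ and $\mathbb E[x_{t+1}-x_t\mid v_t=v]$. The Markov property gives
$$X^{(t+1)}=\big(X^{(t)}+\Delta^{(t)}\big)W^{(t)} .$$
This is a local update followed by gossip averaging, and the average of the columns is $\mathbb Ex_t$. By convexity, the expected loss that SGD observes at state $v$ is at least the loss of column $v$. So the observed losses control $f(\mathbb Ex_t)$, up to the consensus distance.

### A.2 Proof Sketch

To pass from the mean to the iterate, we apply this argument conditionally on the distant past. Let $\mathcal F_t=\sigma(v_0,\dots,v_t)$, which is trivial for $t<0$. Note that $x_{t+1}$ is $\mathcal F_t$-measurable. Define
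$$\mathcal G_t=\mathcal F_{t-2m},\qquad y_t=\mathbb E[x_t\mid\mathcal G_t],\qquad\hat\eta_t=\eta_{\max(t-2m,0)},$$
$$\Xi_t=\mathbb E\big\|\mathbb E[x_t\mid\mathcal G_t,v_t]-y_t\big\|,\qquad V_t=\mathbb E\|x_t-y_t\|^2,\qquad e_t=\mathbb Ef(y_t)-f^\star .$$
Lemma 3 bounds the consensus distance $\Xi_t$. Lemma 4 turns this into descent for the virtual average $y_t$. Lemma 5 bounds the fluctuation $V_t$. Appendix D sums the resulting recursion.

## B Technical Preliminaries

Let $\rho_j$ be the supremum over $r$ of the operator norm of $W_{r,r+j}$ on mean-zero functions in $L^2(\pi)$. The same bound applies coordinatewise to vector-valued functions. Every $W^{(t)}$ is a contraction, and $j$ consecutive steps contain at least $\lfloor j/\tau\rfloor-1$ complete windows. Hence
$$\sum_{j\ge0}\rho_j\le\tau\Big(1+\frac1{1-\sqrt{1-p}}\Big)\le3t_{\rm rel}.\tag{2}$$

For $\mu$-strongly convex losses, with $\mu=0$ allowed, every $z\in\mathcal X$ satisfies
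$$\|x_{t+1}-z\|^2\le(1-\eta_t\mu)\|x_t-z\|^2-2\eta_t\big(f_{v_t}(x_t)-f_{v_t}(z)\big)+\eta_t^2G^2.\tag{3}$$
This follows by expanding the square, since $\Pi$ is non-expansive. Also $\|x_{t+1}-x_t\|\le\eta_tG$.

## C Descent Lemma and Consensus Recursion

**Lemma 3 (Consensus distance).** Suppose $v_0\sim\pi$ or $t\ge2m$. Then $\Xi_t\le11\hat\eta_tGt_{\rm rel}$. If $v_0\sim\pi$ and $\eta_t\equiv\eta$, then also
$$\mathbb E\big\|\mathbb E[x_t\mid v_t]-\mathbb Ex_t\big\|\le3\eta Gt_{\rm rel}.$$

*Proof.* Let $s=\max(t-2m,0)$. Let $h(v)$ be the unit vector in the direction of $\mathbb E[x_t\mid\mathcal G_t,v_t=v]-y_t$, or zero if this direction is undefined. The function $h$ is $\mathcal G_t$-measurable. Put $h_0=h-\pi h$, so that $\|h_0\|_\pi\le1$ and $\|h_0(v)\|\le2$.

Since $\mathbb E[x_t-y_t\mid\mathcal G_t]=0$, we have $\Xi_t=\mathbb E\langle h_0(v_t),x_t-y_t\rangle$. Unrolling the updates and using the Markov property,
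$$\Xi_t=\mathbb E\langle h_0(v_t),x_s-y_t\rangle+\sum_{r=s}^{t-1}\mathbb E\big\langle(W_{r,t}h_0)(v_r),\,x_{r+1}-x_r\big\rangle.\tag{4}$$

The vector $x_s-y_t$ is $\mathcal G_t$-measurable and has norm at most $2m\hat\eta_tG$. Given $\mathcal G_t$, the law of $v_t$ is $\delta$-close to $\pi$. So the first term is at most $4m\delta\hat\eta_tG$.

In the sum, each increment has norm at most $\hat\eta_tG$. There are two cases.

- If $r\le t-m$, Assumption 3 gives $\|(W_{r,t}h_0)(v)\|\le2\delta$ for every $v$.
- If $r>t-m$, the law of $v_r$ given $\mathcal G_t$ is $\delta$-close to $\pi$. The function $\|W_{r,t}h_0\|$ takes values in $[0,2]$, so $\mathbb E\|(W_{r,t}h_0)(v_r)\|\le\rho_{t-r}+2\delta$.

By (2), $\Xi_t\le\hat\eta_tG(3t_{\rm rel}+8m\delta)$. The first claim follows from $m\delta\le t_{\rm rel}$.

For the second claim, use (4) with $s=0$ and the trivial $\sigma$-field in place of $\mathcal G_t$. Every $v_r$ has law $\pi$. The first term vanishes, and term $r$ of the sum is at most $\eta G\rho_{t-r}$. ∎

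**Lemma 4 (Descent).** Let $z\in\mathcal X$ be $\mathcal G_t$-measurable. Then
$$2\eta_t\,\mathbb E[f(y_t)-f(z)]\le(1-\eta_t\mu)\,\mathbb E\|x_t-z\|^2-\mathbb E\|x_{t+1}-z\|^2+2\eta_tb_t,$$
where $b_t=12\hat\eta_tG^2t_{\rm rel}+2\delta GR$. For an arbitrary starting state, the same holds after adding $2GR$ to $b_t$ for $t<2m$.

*Proof.* Jensen's inequality given $(\mathcal G_t,v_t)$ and the Lipschitz property yield
$$\mathbb Ef_{v_t}(x_t)\ge\mathbb Ef_{v_t}(y_t)-G\,\Xi_t.\tag{5}$$
The function $v\mapsto f_v(y_t)-f_v(z)$ is $\mathcal G_t$-measurable and bounded by $GR$ in absolute value. Therefore
$$\mathbb E[f_{v_t}(y_t)-f_{v_t}(z)]\ge\mathbb E[f(y_t)-f(z)]-2\delta GR.$$
Insert both inequalities into (3) and apply Lemma 3.

For an arbitrary start and $t<2m$, use instead $f_{v_t}(x_t)-f_{v_t}(z)\ge f(y_t)-f(z)-2GR$. ∎

**Lemma 5 (Fluctuation).** We always have $\sqrt{V_t}\le2m\hat\eta_tG$. If $v_0\sim\pi$ and $\eta_t\equiv\eta$, then $\sqrt{V_t}\le3\eta GB$. For every probability vector $(\alpha_t)_{t<T}$,
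$$\mathbb Ef\Big(\sum_t\alpha_tx_t\Big)-f^\star\le\sum_t\alpha_te_t+2G\Big(m\sum_t\alpha_t^2V_t\Big)^{1/2}.\tag{6}$$

*Proof.* The vector $y_t$ is the best $\mathcal G_t$-measurable approximation of $x_t$ in mean square. Comparing it with $x_{\max(t-2m,0)}$ gives the first claim.

Comparing it with $\mathbb Ex_t$ gives $V_t\le U_t:=\mathbb E\|x_t-\mathbb Ex_t\|^2$. Apply (3) with $z=\mathbb Ex_t$ and $\mu=0$. The unconditional form of (5) and the second part of Lemma 3 give
$$U_{t+1}\le\mathbb E\|x_{t+1}-\mathbb Ex_t\|^2\le U_t+6\eta^2G^2t_{\rm rel}+\eta^2G^2 .$$
Thus $V_t\le7\eta^2G^2t_{\rm rel}T$. Together with the first claim, this proves the second.

If $t'\ge t+2m$, then $x_t-y_t$ is $\mathcal G_{t'}$-measurable, so it is orthogonal to $x_{t'}-y_{t'}$ in $L^2$. Each index is therefore correlated with fewer than $4m$ indices, and
$$\mathbb E\Big\|\sum_t\alpha_t(x_t-y_t)\Big\|^2\le4m\sum_t\alpha_t^2V_t .$$
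Convexity and the Lipschitz property of $f$ now give (6). ∎

## D Solving the Main Recursion

### D.1 Constant stepsize

Summing Lemma 4 with $z=x^\star$ and $\mu=0$ gives
$$\frac1T\sum_{t<T}e_t\le\frac{R^2}{2\eta T}+12\eta G^2t_{\rm rel}+\frac{2GRt_{\rm rel}}T.\tag{7}$$

For the individual iterates, Lemma 5 gives $\mathbb Ef(x_t)-f^\star\le e_t+3\eta G^2B$. Since $t_{\rm rel}\le B$, the choice $\eta=R/(G\sqrt{BT})$ proves the bound.

For the average, (6) adds $6\eta G^2B\sqrt{m/T}$ to the right side of (7). The choice
$$\eta=\frac R{G\sqrt{T\,\big(t_{\rm rel}+B\sqrt{m/T}\big)}}$$
proves the bound.

For an arbitrary start, we use $\sqrt{V_t}\le2m\eta G$, and (7) gains the term $4GRm/T$. This term is dominated in both cases.

### D.2 Cosine decay

We may assume $m\le T/4$, since the error never exceeds $GR$. Define
$$S_t=\sum_{s=t}^{T-1}\eta_s,\qquad T_0=T-m,\qquad c_t=1/S_{\min(t+1,T_0)}\quad(t\ge-1).$$
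Define comparators by $z_{-1}=x^\star$ and
$$c_tz_t=c_{t-1}z_{t-1}+(c_t-c_{t-1})y_t .$$
Each $z_t$ lies in $\mathcal X$ and is $\mathcal G_t$-measurable. Convexity gives
$$c_t\,\mathbb E\|x_t-z_t\|^2\le c_{t-1}\mathbb E\|x_t-z_{t-1}\|^2+(c_t-c_{t-1})V_t,$$
$$c_t\big(\mathbb Ef(z_t)-f^\star\big)\le\sum_{s=0}^t(c_s-c_{s-1})e_s .$$

Apply Lemma 4 with $z=z_t$ and $\mu=0$, multiply by $c_t/2$, and sum over $t$. The distances telescope. On the left side, the coefficient of $e_s$ is
$$c_s\eta_s-(c_s-c_{s-1})S_s=c_{s-1}S_s-c_sS_{s+1}.$$
This equals $0$ for $s<T_0$ and $\eta_s/S_{T_0}$ for $s\ge T_0$. Therefore
$$\sum_{s\ge T_0}\frac{\eta_s}{S_{T_0}}e_s\le\frac{R^2}{2S_0}+\frac12\sum_t(c_t-c_{t-1})V_t+\sum_tc_t\eta_tb_t.\tag{8}$$

We have $\eta_t\asymp\eta(T-t)^2/T^2$ and $S_t\asymp\eta(T-t)^3/T^2$. With $q_t=\max(T-t,m)$, it follows that
$$\eta_t\le\hat\eta_t\lesssim\frac{\eta q_t^2}{T^2},\qquad c_t\lesssim\frac{T^2}{\eta q_t^3},\qquad c_t-c_{t-1}\le\eta_tc_t^2\lesssim\frac{T^2}{\eta q_t^4}.$$
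These estimates and Lemma 5 give
$$\sum_t(c_t-c_{t-1})V_t\lesssim\frac{\eta G^2m^2}T,\qquad\sum_tc_t\eta_t\hat\eta_t\lesssim\eta,\qquad\sum_tc_t\eta_t\lesssim\log\frac{eT}m .$$
Also $\delta\log(eT/m)\le\delta\log(e/\delta)\le2\sqrt\delta$.

For $s\ge T_0$, both $x_T$ and $y_s$ lie within $GS_{T-3m}$ of $x_{s-2m}$. Hence $\|x_T-y_s\|\lesssim\eta Gm^3/T^2\le\eta Gm^2/T$. The weights on the left of (8) sum to one, so
$$\mathbb Ef(x_T)-f^\star\lesssim\frac{R^2}{\eta T}+\eta G^2\Big(t_{\rm rel}+\frac{m^2}T\Big)+GR\sqrt{\frac{t_{\rm rel}}T}.$$
Take $\eta=R/(G\sqrt{t_{\rm rel}T+m^2})$. An arbitrary start adds $2GR\sum_{t<2m}c_t\eta_t\lesssim GRm/T$.

### D.3 Strongly convex case

Strong monotonicity of the subgradients bounds the diameter by $2G/\mu$, so we take $R=2G/\mu$. Let $k_t=t+m$. Then $k_t\hat\eta_t\le6/\mu$ and $\sum_{t<T}k_t\ge T^2/2$.

Following Lacoste-Julien et al. (2012), multiply Lemma 4 at $z=x^\star$ by $k_t/(2\eta_t)$:
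$$k_te_t\le\frac\mu4\Big[k_t(k_t-1)\mathbb E\|x_t-x^\star\|^2-k_t(k_t+1)\mathbb E\|x_{t+1}-x^\star\|^2\Big]+k_tb_t .$$
Summing gives
$$\sum_t\alpha_te_t\lesssim\frac{G^2}\mu\Big(\frac{m^2}{T^2}+\frac{t_{\rm rel}}T\Big).$$
An arbitrary start adds another term of order $G^2m^2/(\mu T^2)$.

Finally, $\alpha_t\sqrt{V_t}\le24mG/(\mu T^2)$. So the last term of (6) is at most $48(G^2/\mu)(m/T)^{3/2}$. This completes the proof of Theorem 1. ∎

## E Lower Bound

By rescaling the domain, the losses and the stepsize, we may take $G=3$ and $R=2$. In every instance, $\mathcal X$ is a unit ball and $x_0=0$. Set $\tau=\lfloor t_{\rm rel}/3\rfloor$ and $p=\tau/t_{\rm rel}\le1/3$.

All chains move only when $\tau$ divides $t+1$. The state is therefore constant on *block* $j$, which consists of the times $j\tau,\dots,(j+1)\tau-1$.

### E.1 Two elementary instances

**Noise.** Let $\mathcal V=\{\pm1\}$ and $f_v(x)=vx$ on $[-1,1]$. At each move, draw a fresh state from $\pi$. Assumptions 2 and 3 then hold.

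Let $\pi$ have mean $\pm\epsilon$, where $\epsilon=\frac14\lceil T/\tau\rceil^{-1/2}$. The two laws of the trajectory have KL divergence at most $\frac83\epsilon^2\lceil T/\tau\rceil=\frac16$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The excess loss of an output $x$ is $\epsilon(1\pm x)$. So for one of the two signs, any method has expected error at least
$$\epsilon/2\gtrsim\sqrt{t_{\rm rel}/T}.\tag{9}$$

**Small steps.** Take a single state and $f(x)=-sx$ on $[-1,1]$, with $s=\min\{1,1/(2\eta T)\}$. Every iterate is at most $\frac12$. So every iterate, and every average of iterates, has error at least
$$s/2\gtrsim\min\{1,1/(\eta T)\}.\tag{10}$$

### E.2 The main instance

Assume $m\ge Ct_{\rm rel}\log(eT/t_{\rm rel})$ for a large absolute constant $C$.

**The chain.** We use the following result of Lubotzky, Phillips & Sarnak (1988). For each prime $q\equiv1\pmod{20}$ there is a 6-regular graph with $q(q^2-1)/2$ vertices and girth at least $2\log_5q$, whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt5$. By the prime number theorem for progressions, for every $\ell\ge1$ we can choose such a graph with girth at least $2\ell+5$ and $n\le e^{O(\ell)}$ vertices.

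A state is a pair $(u,w)$ of a vertex $u$ and a label $w\in[N]$, where $N=16(T+1)^2$. At each move, $u$ goes to a uniformly random neighbor and $w$ is redrawn uniformly. The distribution $\pi$ is uniform.

A move contracts mean-zero functions by $\lambda=\sqrt5/3$. Since $1-\lambda^2\ge p$, Assumption 2 holds. After $k\ge1$ moves, the total variation distance to $\pi$ is at most $\sqrt n\,\lambda^k$. Take $\ell=\lfloor c_0m/\tau\rfloor$ with a small absolute constant $c_0$. If $C$ is large enough, Assumption 3 holds and $40\le\ell\le T/\tau$.

**Slowly turning subspaces.** Let $\mathbb T$ be the universal cover of the graph, which is the infinite 6-regular tree. Each node of $\mathbb T$ *lifts* a vertex of the graph. Distinct lifts of one vertex are at distance at least $2\ell+5$.

Orient $\mathbb T$ towards one end, and let $b^k$ be the $k$-th ancestor of a node $b$. Define unit vectors with nonnegative entries by
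$$\psi(b)=\sum_{k=1}^\ell\phi_k\,e_{b^k}\in\ell_2(\mathbb T),\qquad\phi_k\propto\sin\frac{k\pi}{\ell+1}.$$
The vector $\phi$ is the top eigenvector of the path on $\ell$ vertices. So adjacent nodes $b,b'$ satisfy
$$\langle\psi(b),\psi(b')\rangle=\sum_{k<\ell}\phi_k\phi_{k+1}=\kappa:=\cos\frac\pi{\ell+1}\ge1-\frac5{\ell^2}.$$
By the triangle inequality, any two nodes at distance $D$ satisfy
$$\langle\psi(b),\psi(b')\rangle\ge1-5D^2/\ell^2.\tag{11}$$
If $D>2\ell$, the two supports are disjoint.

We work in $\ell_2(\mathbb T)\otimes\mathbb R^N$, which contains one *copy* of $\ell_2(\mathbb T)$ for each label. Let $P_u$ be the orthogonal projection onto the closed span of the orthonormal family
$$\{\psi(b)\otimes e_w:\ b\text{ lifts }u,\ w\in[N]\}.$$
Suppose $b$ lifts $u$ and $u'$ is adjacent to $u$. Exactly one neighbor $b'$ of $b$ lifts $u'$. All other lifts of $u'$ are farther than $2\ell$ from $b$. Hence
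$$P_{u'}\big(\psi(b)\otimes e_w\big)=\kappa\,\psi(b')\otimes e_w.\tag{12}$$

**The losses.** Fix one lift $\tilde u$ of each vertex $u$, and set $\xi_{u,w}=\psi(\tilde u)\otimes e_w$. Let $F_u$ be the projection onto the coordinates $(b,w)$ for which $b$ lifts a vertex at distance more than $\ell+1$ from $u$. Let $H_\omega$ be the Huber function, equal to $r^2/(2\omega)$ for $r\le\omega$ and to $r-\omega/2$ for $r>\omega$. Define
$$f_{u,w}(x)=H_\eta\big(\|x-P_ux\|\big)+H_\omega\big(\|F_ux\|\big)-\gamma\langle\xi_{u,w},x\rangle,$$
where
$$K=\min\{\ell^2,T/\tau\},\qquad\gamma=\min\big\{1,\ 1/(\eta\tau\sqrt{2K})\big\},$$
and $\omega>0$ is chosen below. These losses are convex, differentiable and 3-Lipschitz.

Only finitely many iterates can occur in $T$ steps. Restricting the problem to their span leaves the trajectory unchanged and makes the instance finite-dimensional. The bounds below apply to this restriction as well.

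**Lemma 6 (Population loss).** For all $x\in\mathcal X$, we have $f(x)-f^\star\ge(\|x\|-\omega)/2$.

*Proof.* By the girth bound, a ball of radius $\ell+2$ in the graph has at least five times as many vertices as a ball of radius $\ell+1$. So $F_u$ keeps each coordinate for at least $\frac45$ of the vertices $u$. For $x\ne0$ this gives
$$\mathbb E_u\|F_ux\|\ge\frac{\mathbb E_u\|F_ux\|^2}{\|x\|}\ge\frac45\|x\|.$$
Also $\|\mathbb E\xi_{u,w}\|\le N^{-1/2}\le\frac14$ and $H_\omega(r)\ge r-\omega/2$. Hence $f(x)\ge(\|x\|-\omega)/2$. Finally, $f^\star\le f(0)=0$. ∎

### E.3 The trajectory

Let $(u_j,w_j)$ be the state in block $j$. With probability at least $\frac12$, the labels $w_0,\dots,w_{\lfloor T/\tau\rfloor}$ are distinct. We work on this event.

For $i\le j$, let $b_{i,j}$ be the endpoint of the lift of the walk $u_i,\dots,u_j$ that starts at $\tilde u_i$. Put $a=\gamma\eta\tau$.

**Lemma 7 (Exact iterates).** At the start of block $j$, the iterate is
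$$z_j:=x_{j\tau}=a\sum_{i<j}\kappa^{j-1-i}\,\psi(b_{i,j-1})\otimes e_{w_i}.\tag{13}$$
For $0\le k\le\tau$, there is $\beta\in[0,1]$ such that
$$x_{j\tau+k}=\beta z_j+(1-\beta)P_{u_j}z_j+k\gamma\eta\,\xi_{u_j,w_j}.\tag{14}$$

*Proof.* We use induction on $j$, starting from $z_0=0$. The labels are distinct, so (12) and (13) give
$$\|z_j\|^2\le a^2\min\Big\{j,\frac1{1-\kappa^2}\Big\}\le a^2K,\qquad\|z_j-P_{u_j}z_j\|^2=(1-\kappa^2)\|z_j\|^2\le a^2 .$$
Here we used $1-\kappa^2=\sin^2\frac\pi{\ell+1}\ge4/(\ell+1)^2\ge1/\ell^2$.

A point of the form (14) is a combination of vectors $\psi(b)\otimes e_w$ with $b$ lifting $u_{j-1}$ or $u_j$. It is therefore annihilated by $F_{u_j}$, and the second term of the loss has zero gradient there.

A gradient step on the first term shrinks the component $x-P_{u_j}x$ towards zero. It reduces the norm of this component by $\eta$, or to zero if the norm is smaller. The third term adds $\gamma\eta\,\xi_{u_j,w_j}$, which lies in the range of $P_{u_j}$. Thus the form (14) is preserved.

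Such points have squared norm at most $a^2(K+1)\le2a^2K\le1$, so the projection $\Pi$ is inactive. Since $a\le\eta\tau$, the component outside the range of $P_{u_j}$ has vanished after $\tau$ steps. Hence $z_{j+1}=P_{u_j}z_j+a\,\xi_{u_j,w_j}$. By (12), this is (13) for $j+1$. ∎

Set
$$\varrho:=a\sqrt K=\min\{\eta\tau\sqrt K,\ 1/\sqrt2\}.$$
Since $\tau\ell\asymp m$ and $\tau\asymp t_{\rm rel}$, we have $\varrho\asymp\min\{1,\eta B\}$.

**Lemma 8 (Size of the output).** Every $t\ge T/3$ satisfies $\|x_t\|^2\ge\varrho^2/320$. Every averaging scheme satisfies
$$\Big\|\sum_t\alpha_tx_t\Big\|^2\ge\frac{\varrho^2\,\tau\ell}{12800\,T}.$$

*Proof.* By Lemma 7, all iterates have nonnegative entries. Divide the blocks into groups of $\lceil\ell/8\rceil$ consecutive blocks. There are at most $10T/(\tau\ell)$ groups.

Take $t,t'\ge T/3$ in blocks $j\le j'$ of the same group. Then $j'-j\le\ell/8$ and $j\ge K/3-1\ge K/20$. Consider the indices $i$ with $j-K/20\le i<j$. There are at least $K/40$ of them.

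In copy $w_i$, the iterate $x_t$ is a nonnegative combination of $\psi(b_{i,j-1})$ and $\psi(b_{i,j})$. Its coefficients sum to at least $a\kappa^{j-i}$. The same holds for $x_{t'}$ with $j'$ in place of $j$. Since $j'-i\le\ell^2/10$, both sums are at least $a/2$.

The nodes involved are within distance $\ell/8+1\le\ell/4$ of each other. By (11), their vectors have inner product at least $\frac12$. So each of these copies contributes at least $a^2/8$, and
$$\langle x_t,x_{t'}\rangle\ge a^2K/320=\varrho^2/320 .$$
Taking $t=t'$ proves the first claim.

For the second claim, let $A_g$ be the total weight of the times $t\ge T/3$ in group $g$. All inner products between iterates are nonnegative, and $\sum_gA_g\ge\frac12$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_t\alpha_tx_t\Big\|^2\ge\frac{\varrho^2}{320}\sum_gA_g^2\ge\frac{\varrho^2}{320}\cdot\frac14\cdot\frac{\tau\ell}{10T}.\qquad∎$$

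### E.4 Proof of Theorem 2

Choose $\omega=\frac12\varrho\sqrt{\tau\ell/(12800T)}$. The excess loss is nonnegative when the labels are not distinct. Lemmas 6 and 8 therefore give, on the main instance,
$$\sum_t\alpha_t\mathbb Ef(x_t)-f^\star\gtrsim\min\{1,\eta B\},\qquad\mathbb Ef\Big(\sum_t\alpha_tx_t\Big)-f^\star\gtrsim\min\{1,\eta B\}\sqrt{\frac mT}.\tag{15}$$

For (b), combine (10) with the first bound in (15). If either minimum equals one, the error is $\Omega(1)$. Otherwise the larger of the two errors is at least a constant times their geometric mean, $\sqrt{B/T}$.

For (a), the term $\sqrt{t_{\rm rel}/T}$ comes from (9). It remains to obtain $\sqrt{B/T}\,(m/T)^{1/4}$, which is at most $(m/T)^{3/4}$.

- If $m<Ct_{\rm rel}\log(eT/t_{\rm rel})$, then $(m/T)^{3/4}\lesssim\sqrt{t_{\rm rel}/T}$, and (9) suffices.
- Otherwise, combine (10) with the second bound in (15). If either minimum equals one, the error is $\Omega(\sqrt{m/T})$, which suffices. If neither does, the geometric mean of the two bounds is $\sqrt{B/T}\,(m/T)^{1/4}$.

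When $t_{\rm rel}=3$ we have $\tau=1$, so all three chains are time-homogeneous and reversible. ∎
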